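\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}
\biboptions{sort&compress}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Why MetaNO Is Universal: A Short Proof by Running Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
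The meta-learnt neural operator (MetaNO) of Zhang et al.\ handles a family of PDE solving tasks by changing only its first layer. Its universal approximation theorem was derived by imitating a fixed point solver, with the help of the approximation theorem for shallow networks. We give a short proof that needs neither the imitation nor that theorem. The solution map is close to an explicit difference of two maxima of affine functions, and the shared residual ReLU layer computes such maxima exactly. The original statement needs one correction: it asks for uniform accuracy over all loadings in $\real^M$, which we show to be false in general. Our proof gives the conclusion on every bounded set of loadings, and on all of $\real^M$ for every problem for which it is true.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A neural operator learns the map from the loading of a physical system to its response. When several systems obey one law with different hidden parameters, as material specimens do, one would like to reuse most of the model. Zhang, You, Gao, Yu, Lee and Yu \cite{metano} proposed MetaNO for this purpose: each task has its own lifting layer, and all later layers are shared. Their main theorem \cite[Theorem 3.3]{metano} says that this architecture approximates the solution operators of all tasks to any accuracy, provided that the discretized equation has a convergent fixed point solver.

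The argument in \cite{metano} follows that solver step by step. It replaces the increment of the solver by a shallow network, whose existence is quoted. It then fits this network into the iterative layer through a right inverse of its output matrix, and finally controls the growth of the error with depth. Yet the theorem concerns only the final output, and a residual ReLU layer already performs a useful operation without any error:
\begin{equation}\label{eq:max}
a+\sigma(b-a)=\max(a,b),\qquad \sigma(t):=\max(t,0).
\end{equation}
This suggests a question: \textit{can the universality of MetaNO be read off from \eqref{eq:max}, with no approximation theorem as input?}

We show that it can. The \textbf{main contributions} are as follows.
\begin{itemize}
\item We prove universality on every bounded set of loadings, for any number of tasks, with explicit weights (Theorem \ref{thm:main}(a)). The complete proof is \ref{app:main}. From analysis it uses only the compactness of a ball and the continuity of a uniform limit.
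\item The same construction settles unbounded sets. It gives the conclusion on all of $\real^M$ under a condition that is also necessary (Theorem \ref{thm:main}(b)).
\item This condition does not follow from the assumptions of \cite{metano} (Proposition \ref{prop:counter}). The statement printed there is therefore false in general, and the only cases we leave unproved are those in which it fails.
\end{itemize}

\section{Background and Related Work}

\subsection{Universal Approximation with Neural Operators}

The proof in \cite{metano} adapts the one given by You et al.\ \cite{ifno} for the implicit Fourier neural operator (IFNO). Fixed point maps also underlie the analysis of weight-tied operators in \cite{marwah}. For Fourier neural operators with untied layers, universality on compact sets is due to Kovachki, Lanthaler and Mishra \cite{klm}. Lanthaler, Li and Stuart \cite{lls} showed that a spatial average is the only nonlocal operation needed. Their model has smooth activations and nonlinear lifting and projection layers, so it differs from the one studied here. Like \cite{metano,ifno}, the works \cite{klm,lls} rest on the approximation theorem for ordinary networks \cite{llps}.

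We keep two ideas from this literature: the lifting layer absorbs the task by rescaling the loading \cite{metano}, and nodes communicate only through the zeroth Fourier mode \cite{metano,ifno,lls}.

\subsection{Base Model: Implicit Fourier Neural Operators}

Fix uniformly spaced nodes $x_1,\dots,x_M\in\real$, and let $\norm{\cdot}$ be the Euclidean norm. On task $\eta$, a MetaNO of depth $L$ maps a loading $\Gb\in\real^M$ to an output $\mcN^\eta(\Gb)\in\real^M$ through features $\hb(x_j,l)\in\real^{d_h}$:
\begin{align*}
\hb(x_j,0)&=P^\eta(x_j)[x_j,G_j]^{\mathrm T}+\mathbf{p}^\eta(x_j),\\
\hb(x_j,l+1)&=\hb(x_j,l)+\frac1L\,\sigma\Big(W\hb(x_j,l)+\mathcal{F}^{-1}\big[R\cdot\mathcal{F}[\hb(\cdot,l)]\big](x_j)+\mathbf{c}(x_j)\Big),\\
\mcN^\eta(\Gb)_j&=Q_2(x_j)\big(Q_1\hb(x_j,L)+\mathbf{q}_1(x_j)\big)+\mathbf{q}_2(x_j).
\end{align*}
Here $\mathcal F$ is the discrete Fourier transform, and $R$ assigns a $d_h\times d_h$ matrix to each frequency. The three lines are the lifting, iterative and projection layers, with parameters $\theta_P^\eta$, $\theta_I$ and $\theta_Q$. Only $\theta^\eta_P$ depends on the task. The activations are those of the theorem in \cite{metano}. As in the definition and the proof given there, the lifting and projection weights may vary with the node.

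We take $W=0$ and $\mathbf c=\mathbf 0$, and let $R$ equal a real matrix $V$ at frequency zero and vanish at all other frequencies. With a bar denoting the average over the nodes, the iterative layer becomes
\begin{equation}\label{eq:layer}
\hb(x_j,l+1)=\hb(x_j,l)+\frac1L\,\sigma\big(V\bar\hb(l)\big),\qquad \bar\hb(l):=\frac1M\sum_{j=1}^M\hb(x_j,l).
\end{equation}

\subsection{Max-Affine Approximation Methods}

A function is \emph{max-affine} if it is the maximum of finitely many affine functions. We write $\mcM$ for the set of differences of two max-affine functions on $\real^M$. Their density on compact sets is well known, and is the reason why maxout networks are universal \cite{maxout}. Siahkamari et al.\ \cite[Propositions 3 and 4]{siahkamari} interpolate finite data in $\mcM$ by adding and subtracting a quadratic, and show that ReLU networks lie in $\mcM$. Bal\'azs \cite[Section 5.3]{balazs} uses a quadratic in a similar way to approximate Lipschitz functions. Our Lemma \ref{lem:two} is a version of this known device, proved here in full.

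Accumulating a maximum over successive ReLU layers is also a known idea; see Hanin and Sellke \cite{hanin}. What we add is that the tied layer \eqref{eq:layer} does this for the channel averages, and delivers the result to every node at the same time.

\section{Universality of the Meta-Learnt Neural Operator}

We use the discrete setting of \cite{metano}. Task $\eta$ has a hidden parameter field $\bb^\eta$, and its response $u$ to a loading $\Gb$ satisfies
\[
\Fb_1[\bb^\eta](x_j)\,\Fb_2[u](x_j)=G_j,\qquad j=1,\dots,M,
\]
where the scalars $\Fb_1[\bb^\eta](x_j)$ are nonzero. Let $D^\eta$ be the diagonal matrix with entries $1/\Fb_1[\bb^\eta](x_j)$. In terms of the rescaled loading $\Zb:=D^\eta\Gb$, all tasks have the same equation $\Fb_2[u](x_j)=Z_j$. We denote its vector of nodal solution values by $\Phi(\Zb)$. The target on task $\eta$ is thus $\Ub^{\eta,*}=\Phi(D^\eta\Gb)$.

\subsection{An Explicit MetaNO Architecture}

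Algorithm \ref{alg:main} displays the whole network used for bounded loadings. The lifting layer stores an affine function of $\Zb$ in the average of each channel. The iterative layer replaces each average by the larger of itself and the next one. The projection subtracts two of the resulting maxima. The task enters only through $\Zb$ in step 1, where node $x_j$ reads only its own load $G_j$.

\begin{algorithm}[ht!]
\caption{MetaNO by running maxima}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Data:} points $\Zb_1=\mathbf 0,\Zb_2,\dots,\Zb_N\in\real^M$ and $\lambda>0$, chosen in Lemma \ref{lem:two}. Put $\Phi_0:=0$.
\STATE \textbf{Channels:} pairs $(i,k)$ with $0\le i\le M$ and $1\le k\le N$, where $k$ is read modulo $N$.
\STATE 1. Lift: $h_{ik}(x_j,0)=\lambda\big(2M(\Zb_k)_j\,Z_j-\norm{\Zb_k}^2\big)+\Phi_i(\Zb_k)$, where $Z_j=G_j/\Fb_1[\bb^\eta](x_j)$.
\STATE 2. Iterate $L\ge N$ times: $h_{ik}(x_j,l+1)=h_{ik}(x_j,l)+\sigma\big(\bar h_{i,k+1}(l)-\bar h_{ik}(l)\big)$.
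\STATE 3. Project: $\mcN^\eta(\Gb)_j=h_{j1}(x_j,L)-h_{01}(x_j,L)$.
\end{algorithmic}
\end{algorithm}

\subsection{Universal Solution Operator}

The hypotheses are Assumptions 3.1 and 3.2 of \cite{metano}, in our notation.

\begin{assumption}\label{asp:1}
A continuous map $\mcR:\real^{2M}\to\real^M$ is given, with $\mcR(\Phi(\Zb),\Zb)=\mathbf 0$. It is Lipschitz in its first argument, with a constant $m$ that does not depend on $\Zb$.
\end{assumption}

\begin{assumption}\label{asp:2}
The iterates $\Ub^0=[x_1,\dots,x_M]$, $\Ub^{l+1}=\Ub^l+\mcR(\Ub^l,\Zb)$ tend to $\Phi(\Zb)$ uniformly in $\Zb\in\real^M$.
\end{assumption}

We need these only to know that $\Phi$ is continuous, and the constant $m$ is never used. Say that MetaNO is \emph{universal on} a set $K\subset\real^M$ if for every $\varepsilon>0$ there are $L$, $d_h$, shared parameters $\theta_I,\theta_Q$ and task-wise parameters $\theta_P^\eta$ such that
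\begin{equation}\label{eq:goal}
\norm{\mcN^\eta(\Gb)-\Ub^{\eta,*}}\le\varepsilon\qquad\text{for all tasks $\eta$ and all $\Gb$ with $D^\eta\Gb\in K$.}
\end{equation}

\begin{theorem}[Universal approximation]\label{thm:main}
Let Assumptions \ref{asp:1} and \ref{asp:2} hold, and consider any nonempty family of tasks.
\begin{itemize}
\item[(a)] MetaNO is universal on every bounded set $K\subset\real^M$.
\item[(b)] For an arbitrary set $K$, in particular for $K=\real^M$, MetaNO is universal on $K$ if and only if each component of $\Phi$ is a uniform limit on $K$ of functions in $\mcM$.
\end{itemize}
Whenever MetaNO is universal on $K$, all sufficiently large $L$ and $d_h$ can be used in \eqref{eq:goal}.
\end{theorem}

Part (a) is proved in \ref{app:main}, and part (b) in \ref{app:global}. For tasks $\eta=1,\dots,H$ and a bounded set $A$ of original loadings, part (a) applies with $K=\bigcup_\eta D^\eta A$. Taking $\varepsilon=1/n$ and the ball of radius $n$ also gives a single sequence of models that converges for every task and every $\Gb\in\real^M$.

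\section{A Counterexample for Unbounded Loadings}

The theorem in \cite{metano} asserts universality on $K=\real^M$ from the two assumptions alone. By Theorem \ref{thm:main}(b), the conclusion holds when $\Phi$ is linear, for example. It is known, however, that a function such as $\sin t$ cannot be approximated by ReLU networks uniformly on the line (see, e.g., \cite{vannuland}), and the assumptions do not exclude this obstruction.

\begin{proposition}\label{prop:counter}
For every $M$ there is a smooth problem with a single task, satisfying Assumptions \ref{asp:1} and \ref{asp:2}, on which every MetaNO has $\sup_{\Gb\in\real^M}\norm{\mcN(\Gb)-\Ub^*}\ge1$.
\end{proposition}

\begin{proof}
The function $\psi(t):=2t+\sin t$ has $1\le\psi'\le3$, so it has a smooth inverse on $\real$. Take $\Fb_1\equiv1$ and $\Fb_2[u]:=\psi^{-1}\circ u$, so that $\Phi_j(\Zb)=\psi(Z_j)$. The map $\mcR(\Ub,\Zb):=\Phi(\Zb)-\Ub$ satisfies Assumption \ref{asp:1} with $m=1$. It satisfies Assumption \ref{asp:2} because $\Ub^l=\Phi(\Zb)$ for all $l\ge1$.

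Let $\Gb=[t,\dots,t]$. The property of being affine in $t$ for all large $t$ is preserved by affine combinations and by $\sigma$. Hence $\mcN(\Gb)_1=\alpha t+\beta$ for large $t$, and the error is then at least $|(2-\alpha)t-\beta+\sin t|$. As $t\to\infty$, this is unbounded if $\alpha\ne2$, and has upper limit $1+|\beta|$ if $\alpha=2$.
\end{proof}

The argument is unchanged if the lifting and projection are arbitrary affine maps that couple all nodes. It also locates the problem in \cite[Appendix A]{metano}: the shallow network lemma is stated there on all of $\real^{2M}$, whereas the classical result holds on compact sets.

\section{Conclusion}

The universality of MetaNO follows from two elementary facts: a continuous function on a ball is close to a difference of two maxima, and the tied layer computes maxima. The layers make no error, so there is no error propagation to control, and no right inverse or quoted approximation theorem is needed. Like the original theorem, ours concerns existence only. The number $N$ is the size of a net in a ball of $\real^M$, hence exponential in $M$, and we make no claim that training finds these weights.

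\appendix

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:main}

The first lemma approximates the solution map by maxima, and the second computes them.

\begin{lemma}[Two maxima]\label{lem:two}
Let $B\subset\real^M$ be a closed ball centered at $\mathbf 0$, let $\Phi:B\to\real^M$ be continuous, and let $\varepsilon>0$. There are points $\Zb_1,\dots,\Zb_N\in B$ and affine functions $\ell_1=0,\ell_2,\dots,\ell_N$ such that
\[
\Psi_j(\Zb):=\max_k\big(\ell_k(\Zb)+\Phi_j(\Zb_k)\big)-\max_k\ell_k(\Zb),\qquad j=1,\dots,M,
\]
satisfies $\norm{\Psi-\Phi}\le\varepsilon$ on $B$.
\end{lemma}

\begin{proof}
Choose $C>0$ with $\norm{\Phi}\le C$ on $B$. Choose $\delta>0$ such that $\Phi$ changes by at most $\varepsilon/\sqrt M$ between points of $B$ at distance at most $2\delta$. Take $\Zb_1=\mathbf 0,\Zb_2,\dots,\Zb_N\in B$ such that every point of $B$ is within $\delta$ of one of them. Set $\lambda:=C/\delta^2$ and
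\[
\ell_k(\Zb):=\lambda\big(\norm{\Zb}^2-\norm{\Zb-\Zb_k}^2\big)=\lambda\big(2\,\Zb_k\cdot\Zb-\norm{\Zb_k}^2\big).
\]
Fix $\Zb\in B$ and $j$. Let the first maximum in $\Psi_j(\Zb)$ be attained at $k=q$, and the second at $k=p$. Their maximality gives
\begin{equation}\label{eq:pq}
0\le\ell_p(\Zb)-\ell_q(\Zb)\le\Phi_j(\Zb_q)-\Phi_j(\Zb_p).
\end{equation}
Hence $\Psi_j(\Zb)=\Phi_j(\Zb_q)-(\ell_p(\Zb)-\ell_q(\Zb))$ lies between $\Phi_j(\Zb_p)$ and $\Phi_j(\Zb_q)$. Among the $\Zb_k$, the point $\Zb_p$ is nearest to $\Zb$, so $\norm{\Zb-\Zb_p}\le\delta$. By \eqref{eq:pq},
\[
\norm{\Zb-\Zb_q}^2\le\norm{\Zb-\Zb_p}^2+2C/\lambda\le3\delta^2.
\]
Thus $\Phi_j(\Zb_p)$ and $\Phi_j(\Zb_q)$ are both within $\varepsilon/\sqrt M$ of $\Phi_j(\Zb)$, and so is $\Psi_j(\Zb)$.
\end{proof}

\begin{lemma}[Running maxima]\label{lem:run}
Let $I$ be a finite set, and let $a_{ik}$, for $i\in I$ and $1\le k\le N$, be affine functions on $\real^M$ with every $a_{i1}$ constant. Let $\gamma_{ji}\in\real$. For all $L\ge N$ and $d_h\ge|I|N$, there is a MetaNO with
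\[
\mcN^\eta(\Gb)_j=\sum_{i\in I}\gamma_{ji}\max_k a_{ik}(D^\eta\Gb)\qquad\text{for all $\eta$, all $j$ and all $\Gb\in\real^M$.}
\]
\end{lemma}

\begin{proof}
Use one channel for each pair $(i,k)$, with $k$ read modulo $N$, and give any further channels zero weights. Write $a_{ik}(\Zb)=\sum_jw_{ikj}Z_j+\beta_{ik}$, and lift by
\[
h_{ik}(x_j,0):=\frac{Mw_{ikj}}{\Fb_1[\bb^\eta](x_j)}\,G_j+\beta_{ik},\qquad\text{so that}\qquad\bar h_{ik}(0)=a_{ik}(D^\eta\Gb).
\]
In \eqref{eq:layer}, take $(Vv)_{ik}:=L(v_{i,k+1}-v_{ik})$. The layer then adds the same number $\sigma(\bar h_{i,k+1}(l)-\bar h_{ik}(l))$ to channel $(i,k)$ at every node. By \eqref{eq:max},
\begin{equation}\label{eq:run}
\bar h_{ik}(l+1)=\max\big(\bar h_{ik}(l),\bar h_{i,k+1}(l)\big).
\end{equation}
By induction, $\bar h_{ik}(l)$ is the largest of $\bar h_{ik}(0),\dots,\bar h_{i,k+l}(0)$. In particular, $\bar h_{i1}(L)=\max_ka_{ik}(D^\eta\Gb)$.

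Since $a_{i1}$ is constant, channel $(i,1)$ starts with the same value at all nodes. Its increments are also the same at all nodes, so it always equals its own average. The projection $\mcN^\eta(\Gb)_j:=\sum_i\gamma_{ji}h_{i1}(x_j,L)$ therefore gives the stated output. Only the lifting depends on $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Each iterate $\Ub^l$ is continuous in $\Zb$ by Assumption \ref{asp:1}. By Assumption \ref{asp:2}, $\Phi$ is their uniform limit, so it is continuous. Apply Lemma \ref{lem:two} on a ball containing $K$. Then apply Lemma \ref{lem:run} with $I=\{0,\dots,M\}$ and
\[
a_{0k}:=\ell_k,\qquad a_{jk}:=\ell_k+\Phi_j(\Zb_k),\qquad\gamma_{jj}:=1,\qquad\gamma_{j0}:=-1\qquad(1\le j\le M),
\]
all other $\gamma_{ji}$ being zero. Each $a_{i1}$ is constant because $\ell_1=0$. For all $L\ge N$ and $d_h\ge(M+1)N$ we obtain $\mcN^\eta(\Gb)=\Psi(D^\eta\Gb)$, and \eqref{eq:goal} follows.
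\end{proof}

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:global}

\begin{proof}
Suppose that $\Psi$ has components in $\mcM$ and $\norm{\Psi-\Phi}\le\varepsilon$ on $K$. The identity
\[
\max(a_1,\dots,a_n)=\max(0,a_2-a_1,\dots,a_n-a_1)+\max(0,a_1)-\max(0,-a_1)
\]
writes each $\Psi_j$ as a signed sum of maxima of affine functions, each with first entry $0$. Repeat entries so that all these maxima have the same length. For all large $L$ and $d_h$, Lemma \ref{lem:run} gives $\mcN^\eta(\Gb)=\Psi(D^\eta\Gb)$, and hence \eqref{eq:goal}.

Conversely, sums and nonnegative multiples of max-affine functions are max-affine, so $\mcM$ is a vector space containing the affine functions. It is closed under $\sigma$, since $\sigma(f-g)=\max(f,g)-g$. For any MetaNO and any one task $\eta$, the map $\Zb\mapsto\mcN^\eta((D^\eta)^{-1}\Zb)$ therefore has components in $\mcM$. If \eqref{eq:goal} holds, this map is within $\varepsilon$ of $\Phi$ on $K$.
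\end{proof}

\section{A Variant with Constant Shared Weights}

Implementations often take the projection to be independent of the node. The theorem does not require this, but part (a) holds in that form too. With the data of Lemma \ref{lem:two}, use $3N$ channels $y_k,r_k,s_k$. Lift $y_k$ as in Lemma \ref{lem:run}, so that $\bar y_k=\ell_k(D^\eta\Gb)$, and set $r_k(x_j,0):=\Phi_j(\Zb_k)$ and $s_k(x_j,0):=0$. Choose the constant matrices $W$ and $V$ so that the layer leaves $y_k$ unchanged, adds
\[
\sigma(r_{k+1}-r_k+\bar y_{k+1}-\bar y_k)
\]
to $r_k$, and updates $s_k$ in the same way with $s$ in place of $r$. At each node, $r_k+\bar y_k$ and $s_k+\bar y_k$ then obey the recursion \eqref{eq:run}. After $L\ge N$ layers, the constant projection $r_1-s_1$ equals $\Psi_j(D^\eta\Gb)$ at $x_j$.

\end{document}
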